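# On the Phase Diagram of a Centrality Maximization Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the centrality maximization game, each of $n$ nodes places $m$ out-links so as to maximize its own Bonacich (PageRank) centrality. For every fixed $m\ge3$ and every discount factor $\beta\in(0,1)$, we find the phase diagram, as $n\to\infty$, of the stationary law of the noisy best response dynamics. The transitions occur when the rationality of the players is of order $\log n$, and we compute their exact location. Away from the thresholds, and up to $o(n)$ nodes, the network has one of three shapes: it has no short directed cycles; or it is undirected, locally a tree and well connected; or it is a union of isolated $(m+1)$-cliques. The middle phase exists if and only if $\beta$ is below a critical value, which lies between $2/3$ and $0.72$. The proof rests on a sharp bound on $-\log\det(I-\beta R)$, where $R$ is the normalized adjacency matrix, in terms of the number of reciprocated pairs and the number of edges that close short cycles.

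## 1. Introduction

Centrality measures rank the nodes of a network by importance. In the measure of Bonacich (1987), of which the PageRank of Brin and Page (1998) is the best known instance, a node inherits importance from those that link to it:

$$\pi_i=\beta\sum_{j\to i}\frac{\pi_j}{d_j}+(1-\beta)\eta_i .$$

Here $d_j$ is the out-degree of $j$, $\eta_i$ is an intrinsic centrality and $\beta\in(0,1)$ is a discount factor. A node can influence its own score through its out-links, so one may ask what network results when all nodes do so.

Games of this kind were studied by Hopcroft and Sheldon (2008) and Chen et al. (2009), and Cominetti et al. (2022) found an ordinal potential for them. Castaldo et al. (2019) considered the game in which every node has exactly $m$ out-links. For $m=1,2$ they classified the equilibria reached by the best response dynamics, and concluded that competition for centrality favors undirected and disconnected networks. They left larger $m$ open, reporting a similar tendency in simulations. Catalano et al. (2025) gave necessary conditions for equilibrium with arbitrary out-degrees and studied the maximizers of the potential. These are the networks selected by noisy best responses when the population is fixed and the noise vanishes.

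In this paper we determine, for all $m\ge3$ and all $\beta$, which networks a large population of noisy players forms in the long run. The maximizers of the potential do not settle this question, because networks with lower potential can be more numerous by a factor $n^{\Theta(n)}$.

More precisely, let players choose their links with probability proportional to the power $\lambda=\theta\log n$ of their centrality. We show that becoming undirected and becoming disconnected are two different first-order transitions. If $\beta$ is below a critical value $\beta_c$, there are explicit thresholds $\theta_1<\theta_2$. At $\theta_1$ the fraction of reciprocated links jumps from zero to one, but the network stays well connected. At $\theta_2$ it breaks into cliques. If $\beta\ge\beta_c$, which includes the customary value $0.85$, the two transitions merge.

The closest mathematical results concern sparse graphs with linearly many triangles. Collet and Eckmann (2002) bounded their number, and van der Hoorn et al. (2019) proved that almost all triangles of such a regular graph typically lie in cliques. We borrow their observation that an edge closing a short cycle costs almost nothing to specify. Aguirre López and Coolen (2020) described the shattering of undirected regular graphs into cliques by the replica method. For phase transitions in dense network formation games see Mele (2017). In our setting the graph is directed, in-degrees are unbounded, and closed walks of all lengths matter. The main new ingredient is Theorem 8, an inequality for the potential which, for $\beta\le\beta_c$, is asymptotically tight on all three phases at once.

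Section 2 defines the game and the dynamics, and Section 3 collects known facts. The results are stated in Section 4 and proved in Section 5. Section 6 lists open problems.

## 2. The model

Fix $m\ge3$ and $\beta\in(0,1)$. The players are the nodes $\mathcal V=\{1,\dots,n\}$, with $n>m$. An action of player $i$ is a set $x_i\subseteq\mathcal V\setminus\{i\}$ of size $m$, and $\mathcal A$ is the set of configurations $x=(x_1,\dots,x_n)$. If $j\in x_i$ we write $i\to j$ and call $(i,j)$ a *link*. Let $R_{ij}(x)=1/m$ if $i\to j$, and $R_{ij}(x)=0$ otherwise. The utilities are the entries of

$$\pi(x)=(1-\beta)(I-\beta R(x)^\top)^{-1}\eta ,$$

where $\eta$ is any probability vector with positive entries.

An *edge* is an unordered pair of nodes carrying at least one link. An edge and its links are *mutual* if both links are present, and *one-way* otherwise. Distances and cycles refer to the simple undirected graph formed by the edges, unless we call them directed. *Walks* follow links. A *clique* is a set of $m+1$ nodes, each linking to the other $m$.

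**Definition 1.** In the *noisy best response dynamics* with rationality $\lambda\ge0$, at each step a uniformly random player $i$ selects a new action $x_i$ with probability proportional to $\pi_i(x_i,x_{-i})^\lambda$.

This is the log-linear learning of Blume (1993) for the utilities $\log\pi_i$. As $\lambda\to\infty$ it becomes the best response dynamics.

## 3. Preliminaries

Define

$$\Psi(x)=-\log\det(I-\beta R(x))=\sum_{k\ge2}\frac{\beta^k}{k}\operatorname{tr}R(x)^k .\tag{1}$$

Up to normalization, this is the potential of Cominetti et al. (2022) and Catalano et al. (2025). We recall why it governs the dynamics.

**Proposition 2.** The noisy best response dynamics has the unique stationary law

$$\mu_\lambda(x)=\frac{e^{\lambda\Psi(x)}}{Z_\lambda},\qquad Z_\lambda=\sum_{x\in\mathcal A}e^{\lambda\Psi(x)} .$$

*Proof.* By Cramer's rule, every entry in column $i$ of $(I-\beta R)^{-1}$ is $e^{\Psi(x)}$ times a cofactor that does not involve row $i$. Hence $\pi_i(x)e^{-\Psi(x)}$ does not depend on $x_i$. The chain is therefore reversible with respect to $\mu_\lambda$, and it is irreducible. ∎

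We will need to vary the discount factor. For $s\in(0,1)$ put $w=s/m$, and give a walk of length $k$ the weight $w^k$. Let $u$ be the smallest positive root of $u=w+(m-1)wu^2$, and set

$$\gamma=\frac uw=1+(m-1)u^2,\qquad\text{so that}\qquad s=\frac{mu}{\gamma}.\tag{2}$$

The following facts about the undirected $m$-regular tree are classical (Kesten, 1959).

- The walks from a node that end at their first visit to a given node at distance $d$ have total weight $u^d$.
- The closed walks at a node have total weight $1+mu^2/(1-u^2)$. Those avoiding a given neighbor have total weight $\gamma$.
- The numbers $W_k$ of closed walks of length $k$ at a node satisfy $W_2=m$, $W_4=m(2m-1)$, $W_6=m(5m^2-6m+2)$ and $W_{2k+2}\le4(m-1)W_{2k}$.

With $u$ and $\gamma$ evaluated at $s=\beta$, define

$$a=\frac2m\log\gamma+\Bigl(1-\frac2m\Bigr)\log(1-u^2)=\int_0^\beta\frac{2u^2}{1-u^2}\,\frac{ds}{s}=\frac2m\sum_{k\ge2}\frac{W_k}{k}\Bigl(\frac\beta m\Bigr)^k,\tag{3}$$

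where in the integral $u=u(s)$. The equalities follow by differentiation. Define $c$ and $b$ by

$$m^2c=-\log\bigl[(1-\beta)(1+\beta/m)^m\bigr]=\binom{m+1}2a+\binom m2b.\tag{4}$$

Thus $a$ is the potential per edge of the regular tree, and $m^2c$ is the potential of a clique. The constant $b$ is the clique's surplus over the tree, per independent cycle.

Finally, for $mn$ even there are $e^{o(n)}(mn/e)^{mn/2}(m!)^{-n}$ undirected $m$-regular graphs on $\mathcal V$ (Bender and Canfield, 1978).

## 4. Main results

### 4.1 The three phases

**Proposition 3.** For every $m\ge3$ there is $\beta_c\in(2/3,\,0.72)$ such that $0<b<c<a$ for $\beta<\beta_c$, $a=b=c$ for $\beta=\beta_c$, and $0<a<c<b$ for $\beta>\beta_c$.

The thresholds are

$$(\theta_1,\theta_2)=\begin{cases}(1/a,\;1/b)&\text{if }\beta<\beta_c,\\ (1/c,\;1/c)&\text{if }\beta\ge\beta_c.\end{cases}$$

For instance, $m=3$ gives $\beta_c\approx0.702$, and at $\beta=1/2$ we have $\theta_1\approx33.4$ and $\theta_2\approx58.8$.

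**Theorem 4.** Fix $m\ge3$ and $\beta\in(0,1)$. Let $n\to\infty$ with $\lambda/\log n\to\theta\in[0,\infty]$, and let $x$ have law $\mu_\lambda$. The following hold with probability tending to one.

1. *Directed phase, $\theta<\theta_1$.* For every fixed $r$, only $o(n)$ nodes lie on a directed cycle of length at most $r$. In particular, only $o(n)$ links are mutual.
2. *Reciprocal phase, $\theta_1<\theta<\theta_2$.* All but $o(n)$ links are mutual. For every fixed $r$, the ball of radius $r$ around all but $o(n)$ nodes is that of the undirected $m$-regular tree. For every fixed $\varepsilon\in(0,1/2)$, each set $U$ with $\varepsilon n\le|U|\le(1-\varepsilon)n$ is joined to its complement by at least $\delta n$ mutual edges, where $\delta=\delta(m,\varepsilon)>0$. In particular, one strongly connected component has $n-o(n)$ nodes.
3. *Clique phase, $\theta>\theta_2$.* All but $o(n)$ nodes lie in isolated cliques.

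The next result also covers the thresholds, and shows that the transitions are of first order.

**Theorem 5.** Under the same assumptions, with $\theta<\infty$,

$$\lim_{n\to\infty}\frac{\log Z_\lambda}{n\log n}=\max\Bigl\{m,\ \frac m2(1+\theta a),\ \frac{m+\theta m^2c}{m+1}\Bigr\}.$$

The three expressions coincide at the triple point $\beta=\beta_c$, $\theta=1/c$. The connectivity of the reciprocal phase does not come from widespread mistakes:

**Corollary 6.** In cases 2 and 3 of Theorem 4, with probability tending to one, all but $o(n)$ players are playing their unique best response.

### 4.2 A sharp inequality for the potential

For a directed graph without self-loops and with out-degrees at most $m$, define $\Psi$ by (1), still giving each link the value $1/m$ in $R$.

**Definition 7.** A set of edges is *$L$-closing* if it meets every cycle of length at most $L$, and if every triangle that has a one-way edge has a one-way edge in the set.

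**Theorem 8.** Let $m\ge3$, $\beta\in(0,1)$, $\ell\ge1$ and $L=(m+2)(2\ell+1)$. Consider a directed graph on $n$ nodes without self-loops and with out-degrees at most $m$. If it has $P$ mutual edges and an $L$-closing set of $Q$ edges, then

$$\Psi\le\frac P{\theta_1}+\frac Q{\theta_2}+Cn\beta^\ell ,$$

where $C$ depends only on $m$ and $\beta$.

Up to the last term, equality holds for graphs without mutual edges or short cycles. It also holds for unions of cliques, with the edges outside a spanning forest as closing set. If $\beta\le\beta_c$, it holds for undirected $m$-regular graphs without short cycles as well.

## 5. Proofs of the results

Subsection 5.1 contains the elementary estimates. We prove Theorem 8 in Subsection 5.2 and deduce the remaining results in Subsection 5.3. Besides (2), we use the following functions of $s$:

$$M=\frac{w}{(1-s)(1+w)},\qquad M_0=M+\frac1{1+w}=1+sM,\qquad h=\frac M{M_0},$$

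$$\sigma=(m-1)u(1-u),\qquad \kappa=u(\gamma+u)=\frac{u^2(1+w)}{w}.$$

Direct substitution gives

$$h=w+(m-1)wh,\qquad 1-\frac uh=\sigma,\qquad \gamma(1-s)=(1-u)\bigl(1-(m-1)u\bigr).\tag{5}$$

### 5.1 Elementary estimates

**Lemma 9.** We have $u\le1/2$. If $s\ge2/3$, then $2s(1-u)\ge1$. If $s\le0.72$, then

$$\kappa\le\min\Bigl\{\sigma,\frac37\Bigr\},\qquad\max\Bigl\{u\gamma,\frac{\gamma-1}{1-s}\Bigr\}\le\frac47,\qquad\kappa(1-s)+2mu^2\le s.\tag{6}$$

*Proof.* By (2), $u$ increases from $0$ to $1/(m-1)$ as $s$ goes from $0$ to $1$. Hence $\gamma\le m/(m-1)$ and $(m-1)u\le s$. Since $mu/(1+(m-1)u^2)$ increases with $m$, the root $u$ decreases with $m$ for fixed $s$.

It therefore suffices to prove the second claim for $m=3$. There $s\ge2/3$ means $u\ge1/4$, and $2s(1-u)-1=(4u-1)(1-2u)/\gamma\ge0$.

Let $s\le0.72$. For $m=3$, (2) gives $u\le0.28$ and $\gamma-1\le0.1568$. For $m\ge4$ it gives $u\le0.21$ and $\gamma-1\le su\le0.1512$. So always $u\le0.28$ and $\gamma\le1.16$, which yields the bounds $3/7$ and $4/7$. Next,

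$$(\sigma-\kappa)/u=m(1-u-u^2)-2+u^2\ge1-3u-2u^2>0 .$$

Finally $2mu^2=2s\gamma u\le0.65\,s$. By (5) and $\gamma+u\le(1+u)(1+(m-1)u)$,

$$\kappa(1-s)=\frac sm(\gamma+u)(1-u)\bigl(1-(m-1)u\bigr)\le\frac s3 .\qquad∎$$

For $x\in\mathcal A$ let $G=(I-sR)^{-1}$, so that $G_{ji}$ is the total weight of the walks from $j$ to $i$. Put

$$S_k=x_k\cup\{k\},\qquad O_i=\{k:\ i\notin S_k\},\qquad G(j,O_i)=\sum_{k\in O_i}G_{jk}.$$

Define the *deficits* $\Delta_{ji}=M-G_{ji}$ for $j\ne i$, and $\Delta_{ii}=M_0-G_{ii}$.

**Lemma 10.** For all $i,j$ we have $\Delta_{ji}=\frac w{1+w}G(j,O_i)\ge0$. In particular, the deficits vanish inside a clique.

*Proof.* The rows of $G$ sum to $1/(1-s)$, so

$$G_{ji}-\mathbb 1_{\{j=i\}}=w\sum_{k\to i}G_{jk}=w\Bigl(\frac1{1-s}-G_{ji}-G(j,O_i)\Bigr).\qquad∎$$

By (1),

$$\Psi=\int_0^\beta\Lambda\,\frac{ds}s,\qquad\text{where}\quad\Lambda=\operatorname{tr}G-n=w\sum_{i\to j}G_{ji}.\tag{7}$$

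Likewise $a,b,c$ are the integrals over $(0,\beta)$, against $ds/s$, of

$$\tilde a=\frac{2u^2}{1-u^2},\qquad\tilde b=\frac{2(m+1)u^2M}{1+u},\qquad\tilde c=\frac{m+1}{m}\,wM .$$

For $a$ this is (3), and for $c$ it is (7) applied to a clique. For $b$, (5) gives $u+\sigma M=(1-us)M=(1-u^2)M/\gamma$, which is equivalent to $\binom{m+1}2\tilde a+\binom m2\tilde b=m^2\tilde c$.

**Proof of Proposition 3.** The three integrands are positive. By (5),

$$\frac{\tilde b}{\tilde a}=\frac{(m+1)\gamma w}{(1+w)(1-(m-1)u)},$$

which increases strictly from $0$ to $\infty$. Thus $b-a$ starts at zero, strictly decreases and then strictly increases. By (4), $c$ is a convex combination of $a$ and $b$ with positive coefficients. It remains to show that $c<a$ at $\beta=2/3$ and $c>a$ at $\beta=0.72$. We have

$$m^2c=-\log(1-\beta)-\beta+\frac{\beta^2}{2m}-\frac{\beta^3}{3m^2}+\frac{\beta^4}{4m^3}-\cdots,$$

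$$m^2a=\beta^2+\frac{2m-1}{2m^2}\beta^4+\frac{5m^2-6m+2}{3m^4}\beta^6+\cdots .$$

The first series is alternating. The second has positive terms, with successive ratios at most $4(m-1)\beta^2/m^2\le8\beta^2/9$. At $\beta=2/3$ we get

$$m^2(a-c)\ge\frac{10}9-\log3-\frac2{81m}-\frac4{81m^3}>0.002 .$$

At $\beta=0.72$ we have $\beta^4/2\ge\beta^3/3$ and $\beta^4>\beta^2/2$. Since $(5m^2-6m+2)/m^4\le29/81$,

$$m^2(c-a)\ge-\log(1-\beta)-\beta-\beta^2-\frac{\beta^4-\beta^2/2}{3}-\frac{29\beta^6}{243(1-8\beta^2/9)}>0.0345-0.0032-0.0309>0.\quad∎$$

### 5.2 The inequality for the potential

Fix $x\in\mathcal A$ and an $L$-closing set of $Q$ edges. Let $F$ be the set of links on these edges, and $T$ the set of all other links. Subscripts $1$ and $2$ select one-way and mutual links respectively, so that

$$Q=|F_1|+\tfrac12|F_2|,\qquad P+Q=|F|+\tfrac12|T_2|.$$

We must bound the contribution of $T$ to (7). For $(v,y)\in T$ put

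$$r_{vy}=\sum_{k\to v,\ k\ne y}G_{yk}\quad\text{on }T_1,\qquad r_{vy}=\sum_{k\to v,\ k\ne y}(G_{yk}-uG_{vk})\quad\text{on }T_2 .$$

Let $B_1$ and $B_2$ be the sums of $r_{vy}$ over $T_1$ and $T_2$. The subtraction removes backtracking, as in the Ihara–Bass formula (Bass, 1992). The next lemma charges these sums to the links of $F$.

**Lemma 11.** If $\omega\le1$ and $2\omega(1-u)\ge1$, then

$$B_1+\omega B_2\le2\omega(1-u)M|F|+u\sum_{(i,j)\in F}G(j,O_i)+E,\qquad E=m^2Ms^\ell n .$$

*Proof.* Fix $k$, and write $S=S_k$ and $\varphi(j)=G_{jk}$. By Lemma 10 and (5), $\varphi(j)\le M$ for $j\ne k$, and $u\varphi(j)\le uM_0\le M$ for all $j$.

Call $(v,y)\in T$ an *exit* if $v\in x_k$ and $y\ne k$. Its *value* is $\varphi(y)$ if it is one-way, and $\omega(\varphi(y)-u\varphi(v))$ if it is mutual. Then $B_1+\omega B_2$ is the sum over $k$ of the values of all exits. Let $f_k$ be the number of out-links of $k$ in $F$. It suffices to show that the exits of $k$ have total value at most

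$$2\omega(1-u)Mf_k+u\sum_{(i,j)\in F,\ i\notin S}\varphi(j)+m^2Ms^\ell.\tag{8}$$

*Step 1: a forest.* In the graph of the edges carrying $T$, let $\mathcal T$ be the subgraph induced by the nodes within distance $\ell$ of $S$. Suppose that $\mathcal T$ has a cycle. A shortest one is isometric in $\mathcal T$ and longer than $L$. It thus contains $m+2$ nodes at pairwise distance greater than $2\ell$. Two of them are within distance $\ell$ of the same node of $S$, which is impossible. So $\mathcal T$ is a forest.

Exactly $m-f_k$ edges of $\mathcal T$ join $k$ to $x_k$. Let $e$ be the number of its edges inside $x_k$. For each component $D$ of $\mathcal T-S$, let $d(D)\ge1$ be the number of edges of $\mathcal T$ between $D$ and $S$. Contracting each $D$ to a point leaves a forest, and $|S|=m+1$. Counting its edges gives

$$e+\sum_D\bigl(d(D)-1\bigr)\le f_k.\tag{9}$$

*Step 2: edges inside $x_k$.* A one-way edge carries one exit, of value at most $M$. A mutual edge $\{v,y\}$ carries two, of total value $\omega(1-u)(\varphi(v)+\varphi(y))$. Both amounts are at most $2\omega(1-u)M$.

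*Step 3: the components.* Every other exit enters some component $D$. For each $D$ entered by an exit, choose one such exit $(v,y)$. Starting at $y$, iterate the relation $\varphi(i)=w\sum_{j\in x_i}\varphi(j)$, valid for $i\ne k$, until the walk first uses a link that is not a $T$-link inside $D$.

Let $G^D$ count the weights of walks along $T$-links inside $D$. A stopping link $(i,j)$ receives the coefficient $wG^D_{yi}\le wG^D_{ii}$. Closed walks in the tree $D$ use only mutual edges. Every node has at most $m$ of these, and $i$ has at most $m-1$ of them in $D$. Hence $G^D_{ii}\le\gamma$, and the coefficient is at most $u$. Walks that leave $\mathcal T$ by a $T$-link take at least $\ell$ steps, so they have total weight at most $s^\ell$. Therefore

$$\varphi(y)\le u\sum_{(i,j)\in F,\ i\in D}\varphi(j)+u\sum_{(i,v')\in T,\ i\in D,\ v'\in S}\varphi(v')+Ms^\ell.\tag{10}$$

If $(v,y)$ is mutual, the term $u\varphi(v)$ arising from $(y,v)$ cancels in its value. In both cases, the value of the chosen exit is at most the right side of (10) with no term from the edge $\{v,y\}$.

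Each of the other $d(D)-1$ edges between $D$ and $S$ may contribute a term $u\varphi(v')$ to (10), and may carry an exit. If it is one-way, only one of these happens, and the amount is at most $M$. If it is mutual, then $v'\in x_k$, and the total is at most $u\varphi(v')+\omega(M-u\varphi(v'))\le M$. So the exits into $D$ have total value at most

$$\bigl(d(D)-1\bigr)M+u\sum_{(i,j)\in F,\ i\in D}\varphi(j)+Ms^\ell .$$

There are at most $m^2$ exits. Summing over the components they enter, and using Step 2 and (9), gives (8). ∎

For every link $(v,y)$ let $p_{vy}=G_{yv}-uG_{vv}$. From $G_{vv}=1+w\sum_{y\in x_v}G_{yv}$ we get

$$u\sum_{y\in x_v}p_{vy}=(1-u^2)G_{vv}-\gamma.\tag{11}$$

For $(v,y)\in T_2$, decomposing walks by their last link gives

$$p_{vy}=w(G_{yy}-uG_{vy}-\gamma)+wr_{vy}=wu\sum_{z\in x_y\setminus\{v\}}p_{yz}+wr_{vy},\tag{12}$$

where the second equality is (11) at $y$. For $(v,y)\in T_1$ we simply have $G_{yv}=wr_{vy}$.

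We now bound $\Lambda$ on two overlapping ranges of $s$.

**Lemma 12.** If $s\le0.72$, then $\Lambda\le\tilde aP+\tilde bQ+E$.

*Proof.* By (11), $(1-u^2)\Lambda=u\sum_{v\to y}(p_{vy}+u)$. Since $G_{vv}\ge1$, we have $p_{vy}+u\le G_{yv}$. Using this on one-way links,

$$\Lambda\le\tilde aP+\frac{u}{1-u^2}\,\Sigma,\qquad\Sigma=\sum_{T_2\cup F_2}p_{ij}+\sum_{T_1\cup F_1}G_{ji}.$$

It suffices to show that

$$\Sigma\le2(m+1)u(1-u)MQ+uE.\tag{13}$$

*Step 1: eliminating $T$.* Let $\tau_i=\{v:(i,v)\in T_2\}$. For a link $(i,j)\notin T_2$ put

$$X_{ij}=\sum_{v\in\tau_i}(p_{ij}-p_{iv})=\sum_{v\in\tau_i}(G_{ji}-G_{vi}).$$

For every node $i$,

$$\sum_{v\in\tau_i}\ \sum_{z\in x_i\setminus\{v\}}p_{iz}=(m-1)\sum_{v\in\tau_i}p_{iv}+\sum_{j\in x_i\setminus\tau_i}X_{ij}.$$

Sum (12) over $T_2$ and use $1-(m-1)wu=1/\gamma$. This gives

$$\sum_{T_2}p_{ij}=u^2\sum_{(i,j)\notin T_2}X_{ij}+uB_2 .$$

For a one-way link we use $X_{ij}\le(m-1)G_{ji}$, so $G_{ji}+u^2X_{ij}\le\gamma G_{ji}$. On $T_1$ the latter equals $ur_{ij}$. Lemma 11 with $\omega=1$ and Lemma 10 now give

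$$\Sigma\le\sum_{F_2}\bigl(p_{ij}+u^2X_{ij}+\kappa\Delta_{ji}\bigr)+\sum_{F_1}\bigl(\gamma G_{ji}+\kappa\Delta_{ji}\bigr)+2u(1-u)M|F|+uE.\tag{14}$$

*Step 2: links of $F_2$.* Fix $(i,j)\in F_2$. Among the nodes of $x_j\setminus S_i$, let $o_{ij}$ be the number that link to $i$, and $o'$ the number that do not. We claim that

$$p_{ij}+u^2X_{ij}+\kappa\Delta_{ji}\le\sigma M+(\gamma-1)wM\,o_{ij}.\tag{15}$$

Put $H=hG_{ii}\le M$, and $g_k=H-G_{ki}$ for $k\ne i$. By (5),

$$g_k=w\sum_{l\in x_k\setminus\{i\}}g_l+(1-s)H\,\mathbb 1_{\{k\in O_i\}} .$$

Iterating shows that $g\ge0$. Consequently

$$g_j\ge w\sum_{v\in x_i\cap x_j}g_v+w(1-s)H\,o' .$$

Every $v\in\tau_i$ links to $i$, so $g_v\le(h-w)G_{ii}=(m-1)wH$. Since $\{i,j\}$ is mutual and $|S_i|=|S_j|$, we have $|x_i\setminus S_j|=|x_j\setminus S_i|=o_{ij}+o'$. As $X_{ij}\le\sum_{v\in\tau_i}g_v$, the second bound in (6) yields

$$u^2X_{ij}\le u\gamma\,w\sum_{v\in x_i\cap x_j}g_v+(\gamma-1)wH(o'+o_{ij})\le\tfrac47g_j+(\gamma-1)wM\,o_{ij}.$$

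Moreover $p_{ij}=\sigma H-g_j$ by (5), and $\Delta_{ji}=M-H+g_j$. The first bound in (6) gives $\kappa\Delta_{ji}\le\sigma(M-H)+\frac37g_j$. Adding proves (15).

*Step 3: links of $F_1$.* The sum $\sum_{F_2}o_{ij}$ counts directed triangles $i\to j\to k\to i$ in which a one-way link $(k,i)$ is followed by a mutual link $(i,j)$. A directed triangle has at most one such position. By Definition 7 each counted triangle contains a link of $F_1$, and each link lies in at most $m$ directed triangles. Hence $\sum_{F_2}o_{ij}\le m|F_1|$. The last terms in (15) therefore cost at most $s(\gamma-1)M$ per link of $F_1$.

For $(i,j)\in F_1$ we have $G_{ji}=w\sum_{l\in x_j}G_{li}\le sM$, because $i\notin x_j$. Since $\gamma\ge\kappa$ and $\gamma s=mu$, the total assigned to this link is at most

$$M\bigl[\gamma s+\kappa(1-s)+s(\gamma-1)+2u(1-u)\bigr]\le2(m+1)u(1-u)M,$$

by the third bound in (6). A link of $F_2$ is left with $\sigma M+2u(1-u)M=(m+1)u(1-u)M$. So (14) implies (13). ∎

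**Lemma 13.** If $s\ge2/3$, then $\Lambda\le\tilde c\,(P+Q)+E$.

*Proof.* Subtract the first equality in (12) from the same equality in a clique. For $(v,y)\in T_2$ this gives

$$\Delta_{yv}+uw\Delta_{vy}=u\Delta_{vv}+w\Delta_{yy}+w\bigl[(m-1)(1-u)M-r_{vy}\bigr].$$

We have $\Delta_{vv}=w\sum_{z\in x_v}\Delta_{zv}\ge w\Delta_{yv}$. Summing over $T_2$, which is closed under reversal, we obtain

$$\sum_{T_2}\Delta_{yv}\ge w\bigl[(m-1)(1-u)M|T_2|-B_2\bigr].$$

Let $\omega=1/(2s(1-u))$, which is at most $1$ by Lemma 9. The left side is nonnegative, so we may multiply the right side by $\omega$. As $\omega w(1-u)=1/(2m)$, this gives

$$\sum_{T}G_{yv}\le\frac{m+1}{2m}M|T_2|+w(B_1+\omega B_2).$$

Since $2\omega(1-u)=1/s\ge1$, Lemmas 10 and 11 bound the last term by

$$\frac Mm|F|+u(1+w)\sum_F\Delta_{ji}+wE .$$

Add $\sum_FG_{ji}=M|F|-\sum_F\Delta_{ji}$ and use $u(1+w)\le1$. The result is

$$\sum_{i\to j}G_{ji}\le\frac{m+1}mM\Bigl(|F|+\frac12|T_2|\Bigr)+wE,$$

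and the claim follows from (7). ∎

**Proof of Theorem 8.** First suppose that all out-degrees equal $m$. If $\beta\le\beta_c$, integrate Lemma 12 in (7); this is allowed because $\beta_c<0.72$. If $\beta>\beta_c$, the integral over $(0,\beta_c)$ is at most $c(\beta_c)(P+Q)$ plus the error, because $a=b=c$ at $\beta_c$. On $(\beta_c,\beta)$ use Lemma 13, which applies because $\beta_c>2/3$. In both cases the error is $\int_0^\beta E\,ds/s=O(n\beta^\ell)$.

In general, replace each missing out-link by a link into a new clique. Add to the closing set the $\binom m2$ edges of this clique outside a spanning star. Then $\Psi$ increases by $m^2c$, and by (4) so does $P/\theta_1+Q/\theta_2$. The number of nodes grows by a factor at most $1+m(m+1)$. ∎

### 5.3 The three phases

Set $K=\lceil\log^2n\rceil$, $\ell=\lceil\sqrt{\log n}\,\rceil$ and $L=(m+2)(2\ell+1)$. Given $x\in\mathcal A$, call a node a *hub* if its in-degree exceeds $K$. There are at most $mn/K$ hubs. Let $x^\circ$ be obtained by deleting all links into hubs.

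Order the edges of $x^\circ$ as follows. Mutual edges come first, sorted by their smaller and then their larger endpoint. One-way edges follow, sorted by tail and then by head. Call an edge *closing* if it is the last edge of some cycle of length at most $L$. These edges form an $L$-closing set.

From now on $P$ and $Q$ are the numbers of mutual and of closing edges of $x^\circ$. The *skeleton* of $x$ is the graph of the mutual non-closing edges of $x^\circ$. Let $t$ be its number of edges, $f\le2Q$ the number of links on closing edges, and $z=mn-2t-f$ the number of remaining links of $x$. Then

$$t+z=mn-P-Q.\tag{16}$$

**Lemma 14.** Uniformly in $x$,

$$\Psi(x)\le P/\theta_1+Q/\theta_2+o(n/\log n).$$

Moreover, there is a sequence $\rho_n\to0$ such that at most $e^{o(n)}n^{2z+\rho_nQ}/z!$ configurations have a given skeleton and given values of $P$ and $Q$.

*Proof.* By Cramer's rule, deleting the links into a node $i$ multiplies $\det(I-\beta R)$ by $((I-\beta R)^{-1})_{ii}\le1/(1-\beta)$. Hence $\Psi(x)\le\Psi(x^\circ)+O(n/K)$, and Theorem 8 gives the first claim.

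To reconstruct $x$ from its skeleton, specify the hubs, in $e^{o(n)}$ ways, and the $z$ remaining links, in at most $n^{2z}/z!$ ways. The number of unknown out-links of each node is now determined. Specify how many of them are one-way and how many are mutual with a larger endpoint, in at most $3^f$ ways overall.

Now reveal the closing edges in order. At each step one endpoint is known, and so are all earlier edges of $x^\circ$. The other endpoint is at distance less than $L$ along these edges, which leaves at most $(K+m)^L$ choices. Since $3(K+m)^L=n^{o(1)}$ and $f\le2Q$, the second claim follows. ∎

There are at most $n^{2t}/t!$ skeletons with $t$ edges, and $n^k/k!\le e^n$ for all $k$. So for $\theta<\infty$, Lemma 14 and (16) show that the configurations with given $P$ and $Q$ contribute to $Z_\lambda$ at most

$$n^{\,mn+(\theta/\theta_1-1)P+(\theta/\theta_2-1)Q+o(n)}.\tag{17}$$

We also need a bound near the maximum of $\Psi$. Call a link $(i,j)$ *open* if $S_j$ meets $O_i$. By Lemma 10, such a link has $\Delta_{ji}\ge w^2/(1+w)$. With $\psi=m^2c/(m+1)$, formula (7) gives a constant $c_0=c_0(m,\beta)>0$ such that

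$$\Psi(x)\le n\psi-c_0\,\#\{\text{open links}\}.\tag{18}$$

**Proof of Theorem 5.** We start with three lower bounds. Since $\Psi\ge0$, we have $Z_\lambda\ge|\mathcal A|=n^{mn-o(n)}$.

An undirected $m$-regular graph has at least $W_k$ closed walks of length $k$ at each node, since it is covered by the regular tree. By (3) its potential is at least $amn/2$. Thus, for $\theta<\infty$,

$$Z_\lambda\ge e^{o(n)}(mn/e)^{mn/2}(m!)^{-n}e^{\lambda amn/2}.\tag{19}$$

If $mn$ is odd, use regular graphs on $n-1$ nodes and let the last node link arbitrarily.

Partitions of all but at most $m$ nodes into cliques give, for every $\lambda$,

$$Z_\lambda\ge n^{mn/(m+1)-o(n)}e^{\lambda(n-m)\psi}.\tag{20}$$

These are the three terms in the statement.

For the upper bound, let $\theta\le\theta_2$. Sum (17) over the $O(n^2)$ pairs $(P,Q)$, recalling that $P\le mn/2$. The resulting exponent per node is $m$ if $\theta\le\theta_1$, and $\frac m2(1+\theta a)$ if $\theta_1<\theta\le\theta_2$. By (4),

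$$\frac m{m+1}+\theta\psi=m+\frac{m^2(\theta c-1)}{m+1}=\frac m2(1+\theta a)+\frac{m(m-1)(\theta b-1)}{2(m+1)}.$$

Hence at $\theta=\theta_2$ that exponent equals $\frac m{m+1}+\theta_2\psi$, whatever the value of $\beta$. With $\lambda_2=\theta_2\log n$, this says

$$Z_{\lambda_2}\le n^{mn/(m+1)+o(n)}e^{\lambda_2n\psi}.\tag{21}$$

For $\theta>\theta_2$, (18) gives $Z_\lambda\le Z_{\lambda_2}e^{(\lambda-\lambda_2)n\psi}$, which completes the proof. ∎

**Proof of Theorem 4.** (1) Both coefficients of $P$ and $Q$ in (17) are negative, and $Z_\lambda\ge n^{mn-o(n)}$. So $P+Q=o(n)$ with probability tending to one, and then $\Psi=o(n)$ by Lemma 14. By (1), $\operatorname{tr}R^k=o(n)$ for every fixed $k$, which proves the claim.

(2) Here $\theta a>1>\theta b$. Comparing (17) with (19) shows that, with probability tending to one,

$$P=mn/2-o(n),\qquad Q=o(n).\tag{22}$$

Assume (22). Only $o(n)$ links lie outside the skeleton. The skeleton has degrees at most $m$ and no cycle of length at most $L$. So only $o(n)$ nodes are within skeleton distance $r$ of an endpoint of one of those links, and every other node has the required ball.

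We next count the skeletons with $t=mn/2-o(n)$ edges in which some set $U$ has fewer than $\delta n$ outgoing edges, where $|U|=\alpha n$ and $\alpha\in[\varepsilon,1-\varepsilon]$. We use a pairing count, as in Bollobás (1988). Let $J(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Write $\xi$ for quantities that vanish as $n\to\infty$ and then $\delta\to0$.

Give each node $m$ labelled half-edges. Every such skeleton arises from at least $(m!)^{n-o(n)}$ partial pairings of the half-edges. There are at most $e^{J(\alpha)n}$ choices of $U$, and $e^{\xi n}$ choices of the unpaired and of the crossing half-edges.

Let $t_1,t_2,t_3$ be the numbers of pairs inside $U$, outside $U$ and crossing. Then $\alpha mn-\xi n\le2t_1\le\alpha mn$, and similarly for $t_2$ with $1-\alpha$. As $(2k-1)!!\le2(2k/e)^k$, the number of ways to pair is at most

$$8\prod_{i=1}^3(2t_i/e)^{t_i}\le(mn/e)^t\,e^{-mJ(\alpha)n/2+\xi n}.$$

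Since $m\ge3$, for $\delta$ small and $n$ large there are at most $(mn/e)^t(m!)^{-n}e^{-J(\varepsilon)n/4}$ such skeletons.

As $z=o(n)$, we have $n^{2z}/z!\le n^ze^{o(n)}$. Put $\theta_n'=\lambda/\log n$. By Lemma 14, (16) and (19), the probability of (22) together with such a skeleton is at most

$$e^{-J(\varepsilon)n/4+o(n)}\max_{P,Q}\ n^{-(\theta_n'a-1)(mn/2-P)-(1-\theta_n'b-\rho_n)Q}.$$

The maximum is at most $1$ for large $n$, so this probability tends to zero.

Finally, let $\varepsilon\le1/3$. If every component of the skeleton had at most $(1-\varepsilon)n$ nodes, some union of components would have size between $\varepsilon n$ and $(1-\varepsilon)n$. We have just excluded this, so one component has $n-o(n)$ nodes.

(3) For $\varepsilon>0$, (20) and (21) give

$$\mu_\lambda\bigl(\Psi\le n(\psi-\varepsilon)\bigr)\le\frac{Z_{\lambda_2}e^{(\lambda-\lambda_2)n(\psi-\varepsilon)}}{Z_\lambda}\le e^{-(\lambda-\lambda_2)\varepsilon n+\lambda m\psi+o(n\log n)}\to0 .$$

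This also holds for $\theta=\infty$. By (18), with probability tending to one only $o(n)$ links are open.

Let $i$ be a node that is not an endpoint of an open link. All its in-links and out-links are mutual, since one-way links are open. If $j\in x_i$ and $k\in x_j\setminus\{i\}$, then $k\to i$ because $(i,j)$ is not open, and so $k\in x_i$. Hence $S_i$ is a clique. Thus only $o(n)$ nodes lie outside cliques. Their links reach only $o(n)$ cliques, and all other cliques are isolated. ∎

**Proof of Corollary 6.** Take $s=\beta$ and fix $i$. For $j\ne i$, let $q_j$ be the total weight of the walks from $j$ that end at their first visit to $i$. It does not depend on $x_i$. By the proof of Proposition 2, as a function of $x_i$ the utility $\pi_i$ is proportional to

$$G_{ii}=\Bigl(1-w\sum_{j\in x_i}q_j\Bigr)^{-1}.$$

A best response therefore consists of $m$ nodes with the largest values of $q_j$.

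If $i$ lies in an isolated clique, then $q_j>0$ exactly for $j\in x_i$. If the ball of radius $r$ around $i$ is that of the undirected regular tree, then $q_j\ge u-\beta^r$ for $j\in x_i$, and $q_j\le u^2+\beta^r$ otherwise. Choose $r$ with $2\beta^r<u-u^2$ and apply Theorem 4. ∎

## 6. Conclusion

For every $m\ge3$ and every discount factor, we have located the phase transitions of the stationary noisy best response dynamics and described the typical network in each phase. The tendency towards undirected and disconnected networks observed by Castaldo et al. (2019) holds once $\lambda/\log n$ stays above $\theta_2$. For $\beta<\beta_c$, reciprocity appears strictly earlier, on a well connected network. At any fixed rationality, a large population reciprocates only a vanishing fraction of its links.

Several questions remain open. Our estimates use $m\ge3$, and we have not treated $m\le2$ or heterogeneous out-degrees. We have not described the typical network exactly at the thresholds. Finally, the results concern the stationary law and give no bound on the time needed to reach it. Since the transitions are of first order, metastability is a natural next problem.
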